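# How many indices do the KKT conditions need? Semi-infinite programs with polynomial data and a characterization of second-order cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Slater's condition, the KKT conditions of a convex semi-infinite program with conic constraints can be written with at most as many indices as there are variables. This bound makes no use of the cone. We ask what the second-order cone (SOC) contributes when the index ranges over a compact interval and the constraint data are polynomials of degree at most $d$.

We show that $d+1$ indices suffice for a single SOC, whatever the number of variables and the dimension of the cone. For each $d\ge2$, this property characterizes SOCs up to linear isomorphism: every other proper cone needs, in the worst case, at least $3\lfloor d/2\rfloor+1$ indices, and one more if $d$ is odd. This gap is sharp. We also bound the number of indices for every proper hyperbolicity cone and determine it exactly for symmetric cones, including products of SOCs. Finally, for $\ell_q$-norm cones with $1<q<\infty$ and fixed $d\ge2$, the number is bounded independently of the dimension if and only if $q$ is an even integer.

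## Contents

1. Introduction
2. Optimality conditions and cone-valued quadrature
3. Upper bounds on the number of indices
4. Characterization of second-order cones
5. Norm cones of other orders
6. Concluding remarks

## 1 Introduction

We consider the semi-infinite conic program

$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& A(t)^\top x-b(t)\in K\quad(\forall t\in T).\end{array}\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $T$ is compact, and $A,b$ are continuous. The cone $K\subseteq\mathbb R^m$ is *proper*, that is, closed, convex, pointed and with nonempty interior. The main example is the SOC $\mathcal K^m=\{(x_1,\tilde x)\mid x_1\ge\|\tilde x\|\}$.

The generalized Slater constraint qualification (GSCQ) requires a point $x_0$ with $A(t)^\top x_0-b(t)\in\operatorname{int}K$ for all $t$. Under the GSCQ, every optimum $x^*$ satisfies

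$$\nabla f(x^*)=\sum_{i=1}^pA(t_i)y_i,\qquad K^*\ni y_i\perp A(t_i)^\top x^*-b(t_i)\quad(i=1,\dots,p)\tag{1.2}$$

for some $t_1,\dots,t_p\in T$, where $K^*$ is the dual cone. In particular, keeping only these $p$ constraints does not change the optimal value.

The source paper [1, Theorem 2.12] states (1.2) with $p\le n+1$ for products of SOCs, and remarks that its argument uses nothing special about SOCs; see also [2]. Yet its experiments, with cubic data on $[-1,1]$, $n=15$ and $K=\mathcal K^{30}$, all end with two or three indices. This suggests a question: **how many indices does (1.2) need for polynomial data, and does the answer distinguish SOCs from other cones?**

Let $T=[-1,1]$. Define $N(K,d)$ as the least $N$ such that (1.2) holds with $p\le N$ at every optimum of every problem (1.1) that satisfies the GSCQ and whose data $A,b$ are polynomials of degree at most $d$. The number $n$ of variables is unrestricted. Put

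$$\nu(r,d):=\begin{cases}rk+1&(d=2k),\\ rk+2&(d=2k+1).\end{cases}$$

Note that $\nu(2,d)=d+1$. The paper has three main results.

1. If $K$ is a proper hyperbolicity cone of degree $r\ge2$ and $d\ge1$, then $N(K,d)\le\nu(r,d)$. Equality holds for symmetric cones of rank $r$. In particular, $N(\mathcal K^m,d)=d+1$ for all $m\ge2$ (Theorems 3.2 and 3.3).
2. If $d\ge2$ and $K$ is not linearly isomorphic to an SOC, then $N(K,d)\ge\nu(3,d)>d+1$. No smoothness or algebraicity of $K$ is assumed (Theorem 4.3).
3. For $d\ge2$ and $1<q<\infty$, the $\ell_q$-norm cones admit a bound independent of $m$ exactly when $q$ is an even integer (Theorem 5.1).

One application is Chebyshev approximation. Suppose we minimize $\max_{t\in[-1,1]}\|\Phi(t)-F(u,t)\|$ over $u$, where the residual is vector-valued, affine in $u$, and of degree at most $d$ in $t$. By the first result, some $d+1$ points determine the optimal error, however many parameters and components there are.

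As we shall see, $N(K,d)$ is the number of nodes needed in a quadrature rule with weights in $K^*$. For $K=\mathbb R_+$, this is the classical theory of Gaussian quadrature [3]; see [4, 5] for scalar extensions. For semidefinite cones, matrix-valued quadrature gives counts of order $rd/2$ for matrices of order $r$ [6, 7], and we claim no novelty for that order of growth. Applied to the usual arrow-matrix representation of $\mathcal K^m$, however, those counts grow linearly in $m$. So does the general Carathéodory bound $m(d+1)$, whose matrix version is in [8]. Matrix theory also does not directly cover hyperbolicity cones, which according to the preprint [9] need not be spectrahedral.

SOC-valued polynomials have been studied through their semidefinite and sum-of-squares descriptions [10, 11], and SOCs have recently been studied through factorization of positive maps [12]. We know of no earlier dimension-free node count for SOCs, nor of a converse such as the second result.

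Section 2 reduces the question to quadrature. Section 3 proves the upper bounds, Section 4 the characterization, and Section 5 the result on norm cones. Section 6 contains concluding remarks.

We write $P_d$ for the real polynomials of degree at most $d$ on $[-1,1]$. A *form* is a homogeneous polynomial. The symbol $e$ denotes a fixed point of $\operatorname{int}K$, and $Y:=\{y\in K^*\mid\langle y,e\rangle=1\}$ is the corresponding compact base of $K^*$.

## 2 Optimality conditions and cone-valued quadrature

In this section, we eliminate the objective function from the question and collect three tools.

Let $V$ be a finite-dimensional space of continuous functions on $T$ that contains the constants. Let $V^m$ be the space of $\mathbb R^m$-valued functions with components in $V$. A *rule* consists of finitely many *nodes* $t_i\in T$ and *weights* $y_i\in K^*$. It represents the functional

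$$L(z)=\sum_i\langle y_i,z(t_i)\rangle\qquad(z\in V^m).$$

These functionals form a convex cone $M(K,V)$. Let $N(K,V)$ be the least $N$ such that each of them has a rule with at most $N$ nodes. This number is finite by Carathéodory's theorem.

We often use the following observation. If $z(T)\subseteq K$ and $L(z)=0$, then *every* rule for $L$ satisfies

$$\langle y_i,z(t_i)\rangle=0\quad\text{for all }i,\tag{2.1}$$

because each term is nonnegative. In particular, $z(t_i)\in\operatorname{bd}K$ whenever $y_i\ne0$.

**Proposition 2.1.** *Consider all problems (1.1) that satisfy the GSCQ and in which the entries of $A,b$ belong to $V$. Then $N(K,V)$ is the least $N$ such that (1.2) holds with $p\le N$ at all their optima. In particular, $N(K,d)=N(K,P_d)$.*

*Proof.* The constraint is equivalent to the scalar inequalities $\langle y,A(t)^\top x-b(t)\rangle\ge0$, indexed by the compact set $Y\times T$. These satisfy Slater's condition. The scalar KKT theorem [13, Theorem 2] therefore gives (1.2) with some $p\le n$.

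The multipliers define $L\in M(K,V)$ such that

$$L(A(\cdot)^\top\xi)=\nabla f(x^*)^\top\xi\quad(\forall\xi\in\mathbb R^n),\qquad L(A(\cdot)^\top x^*-b(\cdot))=0.$$

These conditions involve only $L$. By (2.1), every rule for $L$ satisfies (1.2), so $N(K,V)$ indices suffice.

Conversely, given $L\in M(K,V)$, minimize $L(z)$ over $z\in V^m$ subject to $z(t)\in K$ for all $t$. The function $z\equiv e$ verifies the GSCQ, and $z=0$ is optimal. The solutions of (1.2) at this optimum are exactly the rules for $L$. □

The next lemma states the classical Gauss, Radau and Lobatto theorems in the form we need. Zero weights are allowed.

**Lemma 2.2** ([3, Chapter II]). *We have $N(\mathbb R_+,D)=\lfloor D/2\rfloor+1$. If $D\le2k+1$, every element of $M(\mathbb R_+,P_D)$ has a rule whose nodes are $-1$, $1$ and at most $k$ other points.*

**Lemma 2.3.** *We have $N(K,d)\le N(K,d+1)$. If a subspace $W$ meets $\operatorname{int}K$, then $N(K\cap W,d)\le N(K,d)$, where $K\cap W$ is regarded as a cone in $W$.*

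*Proof.* A rule on $P_d^m$ also defines a functional on $P_{d+1}^m$. Represent that functional with few nodes and restrict it.

For the second claim, every element of $(K\cap W)^*$ extends to an element of $K^*$, since $W$ meets $\operatorname{int}K$. Extend the weights, reduce the number of nodes, and restrict to $W$. □

To pass to limits, fix a basis of $V$. Let $\Gamma$ be the set of vectors obtained by evaluating this basis at the points of $T$, rescaled by positive factors to lie in an affine hyperplane that misses the origin. Then $M(K,V)$ is the convex cone generated by the matrices $yv^\top$ with $y\in Y$ and $v\in\Gamma$. A rule with $N$ nodes is a nonnegative combination of $N$ such matrices.

**Lemma 2.4.** *The functionals having a rule with at most $N$ nodes form a closed set. In particular, $M(K,V)$ is closed.*

*Suppose also that compact sets $Y_j$ and $\Gamma_j$ converge to $Y$ and $\Gamma$ in the Hausdorff metric, within the same two hyperplanes. If $N$ nodes suffice for each pair $(Y_j,\Gamma_j)$, then they suffice for $(Y,\Gamma)$. If $\Gamma_j=\Gamma$, prescribed nodes are retained in the limit.*

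*Proof.* By the normalizations, the sum of the coefficients in $L=\sum c_iy_iv_i^\top$ is a fixed linear function of $L$. Thus the coefficients stay bounded along a convergent sequence of functionals. If each member of the sequence has $N$ terms, a subsequence converges term by term. This proves the first claim.

For the second, approximate each term of a given $L$ using $Y_j$ and $\Gamma_j$. Rewrite each approximation with $N$ terms and apply the same argument. □

## 3 Upper bounds on the number of indices

We first reduce cone-valued rules to scalar ones on an arbitrary index set. We then sharpen the result on the interval and show that it is attained.

### 3.1 Reduction to a scalar problem

One can always freeze the direction of a vector measure and then reduce a scalar measure, as in [8, Theorem 5.1]. We gain by first changing the measure so that its direction has low degree. As in maximum-entropy methods, that direction comes from an auxiliary minimization.

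Let $V_r$ denote the span of all products of $r$ elements of $V$.

**Theorem 3.1.** *Let $h$ be a form of degree $r\ge1$ such that $h>0$ on $\operatorname{int}K$, $h=0$ on $\operatorname{bd}K$, and $\nabla h(K)\subseteq K^*$. Then, for any compact $T$,*

$$N(K,V)\le N(\mathbb R_+,V_r).$$

*In particular, $N(K,d)\le\lfloor rd/2\rfloor+1$.*

*Proof.* Let $L\in M(K,V)$. Choose $c\in\operatorname{int}K^*$ and finitely many points $s_j\in T$ such that only the zero element of $V$ vanishes at all of them. For $\varepsilon>0$, put

$$L_\varepsilon(z):=L(z)+\varepsilon\sum_j\langle c,z(s_j)\rangle .$$

On functions with values in $K$, this functional dominates a norm of $V^m$. Hence it has a minimizer $z$ on the nonempty closed set

$$F:=\{w\in V^m\mid w(t)\in K,\ h(w(t))\ge1\ \ (\forall t\in T)\}.$$

Note that $z(T)\subseteq\operatorname{int}K$.

Define $D_t(w):=\langle\nabla h(z(t)),w(t)\rangle$. Euler's identity gives $D_t(z)=rh(z(t))\ge r$. Therefore the compact family $\{D_t\}_{t\in T}$ generates a closed convex cone.

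Suppose that $L_\varepsilon$ is outside this cone. Then there is a $w$ with $L_\varepsilon(w)<0\le D_t(w)$ for all $t$. After adding a small positive multiple of $z$ to $w$, we have $L_\varepsilon(w)<0<\min_tD_t(w)$. Hence $z+sw\in F$ for small $s>0$, which contradicts minimality. We conclude that

$$L_\varepsilon=\sum_ia_iD_{t_i},\qquad a_i\ge0 .$$

For each $w\in V^m$, the function $t\mapsto D_t(w)$ belongs to $V_r$. We may thus replace $(t_i,a_i)$ by a scalar rule with at most $N(\mathbb R_+,V_r)$ nodes that represents the same functional on $V_r$. The new weights $a_i\nabla h(z(t_i))$ lie in $K^*$.

Letting $\varepsilon\to0$ and using Lemma 2.4 proves the first claim. The second follows from Lemma 2.2. □

For $\mathcal K^m$ with $m\ge2$, the form $h=x_1^2-\|\tilde x\|^2$ satisfies the assumptions. Thus, for polynomial data of degree at most $d$ on any compact $T\subseteq\mathbb R^l$, at most $\binom{l+2d}{l}$ indices are needed, independently of $n$ and $m$. On an interval, $d+1$ suffice.

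### 3.2 Hyperbolicity cones

A form $h$ of degree $r$ with $h(e)=1$ is *hyperbolic* if $\lambda\mapsto h(\lambda e-x)$ has only real roots $\lambda_1(x)\le\dots\le\lambda_r(x)$ for every $x$. These roots are the eigenvalues of $x$. They are continuous in $x$, and $h=\prod_j\lambda_j$. The *hyperbolicity cone* is $K=\{x\mid\lambda_1(x)\ge0\}$.

By Gårding's theorem [14], $K$ is convex, and $h$ is hyperbolic with the same cone with respect to any $x\in\operatorname{int}K$. The sum of the eigenvalues of $v$ with respect to $x$ is $\langle\nabla h(x),v\rangle/h(x)$, which is therefore nonnegative for $v\in K$. So Theorem 3.1 applies whenever $K$ is proper.

The form is *strictly hyperbolic* if the eigenvalues are distinct for all $x\notin\mathbb Re$. Nuij's theorem [15] states that every hyperbolic form is a limit of strictly hyperbolic forms of the same degree.

**Theorem 3.2.** *Let $K$ be the hyperbolicity cone of a form of degree $r\ge2$, and suppose that $K$ is proper. Then $N(K,d)\le\nu(r,d)$ for $d\ge1$. If $d=2k+1$, the nodes can be taken to be $-1$, $1$ and at most $rk$ other points.*

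*Proof.* Theorem 3.1 covers even $d$, so let $d=2k+1$.

The support function of $Y$ is $\lambda_r$. On bounded sets, it depends uniformly continuously on the coefficients of $h$ near a given hyperbolic form. Also, a strictly hyperbolic form of degree at least two has a pointed cone. By Nuij's theorem and Lemma 2.4, we may therefore assume that $h$ is strictly hyperbolic.

Under this assumption, exactly one eigenvalue vanishes at each nonzero zero of $h$. In particular, $\lambda_1$ is smooth near each nonzero $x\in\operatorname{bd}K$, and

$$K^*\cap x^\perp=\mathbb R_+\nabla h(x).\tag{3.1}$$

Let $L\in M:=M(K,P_d)$. Fix $c\in\operatorname{int}K^*$ and put $B(w):=\langle c,w(-1)+w(1)\rangle$. Since $M$ is closed and $B(e)>0$, there is a largest $s\ge0$ with $L':=L-sB\in M$. Then $L'$ is not interior to $M$. A supporting hyperplane gives a nonzero $z\in P_d^m$ with $z(T)\subseteq K$ and $L'(z)=0$.

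It suffices to represent $L'$ with at most $rk$ nodes in $(-1,1)$.

*Case 1: $h(z(t))\not\equiv0$.* Define $Z(\theta):=\cos^d\theta\; z(\tan\theta)$, extended to all $\theta$ as a vector of forms in $(\cos\theta,\sin\theta)$. The function $h(Z(\theta))$ has at most $rd$ zeros in $(-\pi/4,3\pi/4]$, counted with multiplicity.

We have $Z(\pi/4)\in K$. Since $d$ is odd, $Z(3\pi/4)=-Z(-\pi/4)\in-K$. Hence each $\lambda_j(Z(\theta))$ has a zero in $[\pi/4,3\pi/4]$. If $Z$ vanishes at a point of this interval, then $h(Z)$ has a zero of order at least $r$ there. Otherwise these $r$ zeros are distinct.

In either case, $h(z(t))$ has at most $rd-r=2rk$ zeros in $(-1,1)$, counted with multiplicity. They have even order, because $h(z(t))\ge0$ on $T$. So there are at most $rk$ distinct ones. By (2.1), they include all interior nodes with nonzero weight in any rule for $L'$.

*Case 2: $h(z(t))\equiv0$.* Write $z=g\bar z$, where $g$ is a greatest common divisor of the components of $z$. Let $D:=\deg\bar z$. The function $\bar Z(\theta):=\cos^D\theta\;\bar z(\tan\theta)$, extended as above, never vanishes and satisfies $h(\bar Z)\equiv0$.

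The sets $\{\theta\mid\lambda_j(\bar Z(\theta))=0\}$ are closed and disjoint, and they cover $\mathbb R$. Hence one of them is all of $\mathbb R$. Choose the sign of $g$ so that $g(t_0)>0$ for some $t_0\in T$. Then $\bar z(t_0)\in\operatorname{bd}K$, and consequently

$$\bar Z(\theta)\in\operatorname{bd}K\setminus\{0\}\qquad(\forall\theta\in\mathbb R).$$

Since $\bar Z(\theta+\pi)=(-1)^D\bar Z(\theta)$ and $K$ is pointed, $D$ is even. Pointedness also gives $g\ge0$ on $T$. If $g$ has $j$ distinct zeros in $(-1,1)$, then $2j+D\le2k+1$, and so $D\le2(k-j)$.

Take a rule for $L'$, and keep the nodes at which $g$ vanishes. By (2.1) and (3.1), the other nodes contribute

$$\sum_ia_i\langle\nabla h(\bar z(t_i)),w(t_i)\rangle,\qquad a_i\ge0 .$$

For $w\in P_d^m$, the polynomial $\langle\nabla h(\bar z(t)),w(t)\rangle$ has degree at most

$$(r-1)D+d\le2\{(r-1)(k-j)+k\}+1 .$$

By Lemma 2.2, we can rewrite this contribution with at most $(r-1)(k-j)+k$ interior nodes. The new weights are in $K^*$, because $\bar z(T)\subseteq K$. In total, the number of interior nodes is at most

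$$j+(r-1)(k-j)+k=rk-(r-2)j\le rk.\qquad\square$$

### 3.3 Symmetric cones

A symmetric cone of rank $r$ is the hyperbolicity cone of its determinant, which has degree $r$. Its section by the span of a Jordan frame meets the interior and is isomorphic to $\mathbb R_+^r$ [16].

**Theorem 3.3.** *If $K$ is a symmetric cone of rank $r\ge2$ and $d\ge1$, then $N(K,d)=\nu(r,d)$. In particular, if $m_1,\dots,m_s\ge2$, then*

$$N(\mathcal K^{m_1}\times\dots\times\mathcal K^{m_s},d)=\begin{cases}sd+1&(d\text{ even}),\\ s(d-1)+2&(d\text{ odd}).\end{cases}$$

*Proof.* By Theorem 3.2 and Lemma 2.3, it suffices to show that $N(\mathbb R_+^r,d)\ge\nu(r,d)$.

We use polynomials $q_1,\dots,q_r$ whose zeros are simple, lie in $(-1,1)$, and are all distinct. Their degrees are $k=\lfloor d/2\rfloor$, except that $\deg q_1=k-1$ when $d$ is even. Put

$$z:=\begin{cases}\big((1-t^2)q_1^2,\ q_2^2,\ \dots,\ q_r^2\big)&(d=2k),\\ \big((1+t)q_1^2,\ (1-t)q_2^2,\ q_3^2,\ \dots,\ q_r^2\big)&(d=2k+1).\end{cases}$$

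The components are nonnegative on $T$. Their zero sets $Z_j$ are disjoint and contain $\nu(r,d)$ points in total.

Let $L(w):=\sum_j\sum_{t\in Z_j}w_j(t)$. By (2.1), in any rule for $L$ the $j$th components of the weights are supported on $Z_j$. Since $|Z_j|\le d+1$, interpolation shows that the total $j$th weight at each point of $Z_j$ is $1$. Hence all $\nu(r,d)$ points are nodes. □

For the four cones tested in [1], where $d=3$ and $s=1,2,3,6$, the theorem gives $4$, $6$, $8$ and $14$ indices.

## 4 Characterization of second-order cones

In this section, we show that every cone other than an SOC needs at least as many indices as $\mathbb R_+^3$. We first find a conic arc with four contact points. We then join copies of this arc into a spline and approximate splines by polynomials.

### 4.1 A conic arc with four contacts

For smooth boundaries, the following lemma is reminiscent of the theory of sextactic points [17]. Our proof needs no smoothness.

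**Lemma 4.1.** *Let $K\subseteq\mathbb R^3$ be a proper cone not isomorphic to $\mathcal K^3$. Then there are linearly independent vectors $z_0,z_1,z_2$ and numbers $-1<\sigma<\tau<1$ such that $z(t):=z_0+z_1t+z_2t^2$ satisfies*

$$z([-1,1])\subseteq K,\qquad z(-1),z(\sigma),z(\tau),z(1)\in\operatorname{bd}K,\qquad z((\sigma,\tau))\subseteq\operatorname{int}K.$$

*Proof.* After a linear change of coordinates, $K=\{(x_1,\tilde x)\mid x_1\ge\gamma(\tilde x)\}$. Here $\gamma$ is the gauge of a planar convex body whose inscribed ellipse of maximal area is the unit disc.

Put $u(\theta):=(\cos\theta,\sin\theta)$. Then $\gamma(u(\theta))\le1$. By John's theorem [18], the contact set $Z:=\{\theta\mid\gamma(u(\theta))=1\}$ contains at least three points of the circle. It is not the whole circle, because the body is not a disc.

We seek $\rho\in\operatorname{span}\{1,\cos,\sin\}$ with nonzero constant term, and angles $\alpha<\beta<\beta'<\alpha'<\alpha+2\pi$, such that $g:=\rho-\gamma\circ u$ satisfies

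$$g\ge0\text{ on }[\alpha,\alpha'],\qquad g=0\text{ at }\alpha,\beta,\beta',\alpha',\qquad g>0\text{ on }(\beta,\beta').\tag{4.1}$$

If $Z$ has at least four points, take $\rho=1$. Let $(\beta,\beta')$ be a component of the complement of $Z$, and let $\alpha,\alpha'$ be two further points of $Z$.

Now suppose that $Z=\{\theta_1,\theta_2,\theta_3\}$. Choose $\ell_j\in\operatorname{span}\{1,\cos,\sin\}$ with $\ell_j(\theta_i)=\delta_{ij}$. Choose disjoint closed arcs $U_i$, each containing $\theta_i$ in its interior, on which $\sum_j|\ell_j-\delta_{ij}|\le1/2$. For $a\in\mathbb R^3$, put

$$g_a:=1+\sum_ja_j\ell_j-\gamma\circ u,\qquad\Phi_i(a):=\min_{U_i}g_a .$$

Then $\Phi(0)=0$, and $a\mapsto\Phi(a)-a$ is $\frac12$-Lipschitz in the maximum norm. By the contraction principle, the equation $\Phi(a)=(0,0,-\eta)$ has a solution with $\|a\|_\infty\le2\eta$.

Take $\eta>0$ small. Then $\rho:=1+\sum a_j\ell_j$ has nonzero constant term, and $g_a>0$ outside the interiors of the arcs $U_i$. Moreover, $g_a$ has minimum zero on each of $U_1,U_2$ and is negative somewhere on $U_3$.

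Let $[\alpha,\alpha']$ be the component of $\{g_a\ge0\}$ that contains the complement of $U_3$. Its length is less than $2\pi$, and its endpoints are zeros of $g_a$ in $U_3$. It passes through $U_1$ and $U_2$. Let $\beta$ be the last zero in the first of these two arcs, and $\beta'$ the first zero in the second. This proves (4.1).

Finally, substitute $\theta=\frac{\alpha+\alpha'}2+2\arctan(\kappa t)$ with $\kappa:=\tan\frac{\alpha'-\alpha}4$, and set

$$z(t):=(1+\kappa^2t^2)\,(\rho(\theta),\cos\theta,\sin\theta).$$

The three components are linearly independent elements of $P_2$, and (4.1) gives the remaining assertions. □

### 4.2 From splines to polynomials

Let $d=d_1+\dots+d_J$ with all $d_i\ge1$. Let $S$ be the space of continuous functions on $[0,J]$ whose restriction to $[i-1,i]$ is a polynomial of degree at most $d_i$ for each $i$. The next proof uses the one-dimensional case of the toric degeneration of Bézier patches [19].

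**Lemma 4.2.** *For every proper cone $K$, we have $N(K,S)\le N(K,d)$.*

*Proof.* Put $D_0:=0$ and $D_i:=d_1+\dots+d_i$. The space $S$ has the following basis $B_0,\dots,B_d$. On the $i$th piece, with local coordinate $s\in[0,1]$,

$$B_j=(1-s)^{D_i-j}s^{j-D_{i-1}}\quad(D_{i-1}\le j\le D_i),$$

and all other $B_j$ vanish.

Normalize evaluation vectors to have coordinate sum one. The resulting set $\Gamma$ consists of the vectors that, for some $i$, are supported on $\{D_{i-1},\dots,D_i\}$ and form a geometric progression there. The ratio ranges over $[0,\infty]$, with $0$ and $\infty$ giving coordinate vectors.

Define $\omega(0):=0$ and $\omega(j+1)-\omega(j):=i-1$ for $D_{i-1}\le j<D_i$. For $\delta>0$, use the basis $\delta^{\omega(j)}(1-s)^{d-j}s^j$, $j=0,\dots,d$, of the polynomials of degree at most $d$ on $[0,1]$. Its normalized evaluation vectors form a set $\Gamma_\delta$, described by

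$$v_{j+1}/v_j=u_i:=\delta^{i-1}u\qquad(D_{i-1}\le j<D_i),\qquad u=\frac{s}{1-s}\in[0,\infty].$$

Take any sequence of such vectors with $\delta\to0$. Along a subsequence, all $u_i$ converge in $[0,\infty]$. Since $u_{i+1}=\delta u_i$, the limits have the form $(\infty,\dots,\infty,u^*,0,\dots,0)$. If $u^*$ is in position $i$, the vectors converge to the point of $\Gamma$ on the $i$th piece with ratio $u^*$.

Conversely, the point on the $i$th piece with ratio $u^*\in(0,\infty)$ is obtained by taking $u=\delta^{1-i}u^*$. Such points are dense in $\Gamma$.

Hence $\Gamma_\delta\to\Gamma$ in the Hausdorff metric. Since $N(K,d)$ nodes suffice for each $\Gamma_\delta$, Lemma 2.4 completes the proof. □

### 4.3 The gap theorem

We are now ready to prove the main result.

**Theorem 4.3.** *Let $d\ge2$, and let $K\subseteq\mathbb R^m$ be a proper cone not linearly isomorphic to $\mathcal K^m$. Then*

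$$N(K,d)\ge\nu(3,d)>d+1 .$$

*The lower bound is attained by every symmetric cone of rank three. Consequently, for each fixed $d\ge2$, a proper cone satisfies $N(K,d)\le d+1$ if and only if it is linearly isomorphic to an SOC.*

*Proof.* Every proper cone of dimension at most two is isomorphic to an SOC, so $m\ge3$. A compact base of $K$ is not an ellipsoid. A convex body is an ellipsoid if all its plane sections through a fixed interior point are ellipses [20, §16]. Hence some three-dimensional section of $K$ meets $\operatorname{int}K$ and is not isomorphic to $\mathcal K^3$. By Lemma 2.3, we may assume that $m=3$.

*Step 1: the normals along the arc.* Take $z,\sigma,\tau$ from Lemma 4.1, and put

$$w_0:=z_0+\tfrac12(\sigma+\tau)z_1+\sigma\tau z_2 .$$

Suppose that $s\in(-1,1)$ and $0\ne y\in K^*$ satisfy $\langle y,z(s)\rangle=0$. Then $s\notin(\sigma,\tau)$. The polynomial $\langle y,z(t)\rangle$ is nonzero, is nonnegative on $[-1,1]$, and vanishes at $s$. Therefore

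$$\langle y,z(t)\rangle=c(t-s)^2,\qquad\langle y,w_0\rangle=c(s-\sigma)(s-\tau)\ge0\tag{4.2}$$

for some $c>0$. The second identity follows from the first by comparing coefficients.

Since $z_0,z_1,z_2$ form a basis, the first identity determines $y$ up to a positive factor. It also shows that the normals $y_\sigma,y_\tau$ at $\sigma,\tau$ are linearly independent.

*Step 2: two test functions.* Let $k:=\lfloor d/2\rfloor$. Take the spline space $S$ with $k$ quadratic pieces, followed by one linear piece if $d$ is odd. We call the endpoints of the pieces *knots*. Parametrize each quadratic piece affinely by $t\in[-1,1]$, reversing the orientation from one piece to the next.

Define $\hat z:=z(t)$ and $\hat w:=(1-t^2)w_0$ on each quadratic piece. On the linear piece, if present, put $\hat w:=0$. There, let $\hat z$ continue from its last value to another point of $\operatorname{bd}K$, along a chord whose relative interior lies in $\operatorname{int}K$.

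Both functions belong to $S^3$. The function $\hat z$ has values in $K$, and it lies in $\operatorname{bd}K$ at every knot.

*Step 3: a functional with a unique rule.* Let $E$ consist of all knots and the two points $\sigma,\tau$ of each quadratic piece. Then $|E|=3k+1$ for even $d$ and $|E|=3k+2$ for odd $d$. That is, $|E|=\nu(3,d)$.

At each point of $E$, choose a nonzero weight in $K^*$ orthogonal to the value of $\hat z$. Let $L$ be the resulting functional. Then $L(\hat z)=0$, and $L(\hat w)=0$ by (4.2).

Consider any rule for $L$ with distinct nodes and nonzero weights. By (2.1), each weight is orthogonal to $\hat z$ at its node. Hence no node is interior to the linear piece.

In the sum $L(\hat w)=0$, the knots contribute zero. By (4.2), an interior node $s$ of a quadratic piece contributes

$$c(1-s^2)(s-\sigma)(s-\tau)\ge0,\qquad c>0 .$$

So $s\in\{\sigma,\tau\}$, and all nodes belong to $E$.

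On a given quadratic piece, the interior weights have the form $c_\sigma y_\sigma$ and $c_\tau y_\tau$. Apply $L$ to the functions that equal $(1-t^2)x$ on this piece and vanish elsewhere, for $x\in\mathbb R^3$. This determines the vector

$$(1-\sigma^2)c_\sigma y_\sigma+(1-\tau^2)c_\tau y_\tau,$$

and hence both $c_\sigma$ and $c_\tau$. Continuous piecewise linear test functions then determine the weights at the knots.

Thus the rule is the one we started with, and $N(K,S)\ge\nu(3,d)$. Lemma 4.2 gives $N(K,d)\ge\nu(3,d)$. The remaining assertions follow from Theorem 3.3 and, for $m=1$, Lemma 2.2. □

The assumption $d\ge2$ is necessary. For affine data, the two endpoints suffice for every cone.

## 5 Norm cones of other orders

In this section, we consider Chebyshev approximation with an $\ell_q$-norm in place of the Euclidean norm. The corresponding cone is

$$\mathcal K_q^m:=\{(x_1,\tilde x)\in\mathbb R\times\mathbb R^{m-1}\mid x_1\ge\|\tilde x\|_q\}.$$

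As with isometric embeddings of Euclidean spaces into finite-dimensional $\ell_q$-spaces [21], even exponents are exceptional.

**Theorem 5.1.** *Let $1<q<\infty$ and $d\ge2$. If $q$ is an even integer, then $N(\mathcal K_q^m,d)\le qd/2+1$ for all $m$. Otherwise, $N(\mathcal K_q^m,d)\to\infty$ as $m\to\infty$.*

*Proof.* Let $q$ be even, and put $h:=x_1^q-\sum_{i\ge2}x_i^q$. If $q'$ is the conjugate exponent, then $\|(x_i^{q-1})_{i\ge2}\|_{q'}=\|\tilde x\|_q^{q-1}$. Hence $\nabla h$ maps the cone into its dual, and Theorem 3.1 applies.

Now suppose that $q$ is not an even integer. By Lemma 2.3, we may take $d=2$. Through $t=\tan(\theta/2)$ and multiplication by a positive function, we replace $P_2$ by $\operatorname{span}\{1,\cos,\sin\}$ on $[-\pi/2,\pi/2]$.

Put $k:=m-1$, and define

$$F(\theta):=\sum_{j=0}^{k-1}|\cos(\theta-\pi j/k)|^q,\qquad c:=(\max F)^{1/q},\qquad z(\theta):=\Big(c,\big(\cos(\theta-\pi j/k)\big)_{j=0}^{k-1}\Big).$$

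The curve $z$ lies in $\mathcal K_q^m$ and touches the boundary exactly at the maximizers of $F$.

We first show that there are finitely many maximizers in the interval. The function $F$ is analytic except where a cosine vanishes, and exactly one vanishes at each such point. If there were infinitely many maximizers, the identity theorem would imply that maximizers accumulate, from one side, at such a point $\theta^*$.

Near this point, $F=|\sin(\theta-\theta^*)|^q+G$ with $G$ analytic. Thus $c^q-G$ has a zero of order $q$, so $q$ is an integer, and hence odd. On that side of $\theta^*$, $F$ then agrees with a trigonometric polynomial having only odd frequencies. Such a polynomial cannot take the value $c^q$ infinitely often in a bounded interval. This is a contradiction.

Put $\psi(\theta):=|\cos\theta|^{q-1}\operatorname{sgn}\cos\theta$. At a maximizer $\theta$, the weights orthogonal to $z(\theta)$ form the ray generated by

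$$y(\theta):=\Big(c^{q-1},\big(-\psi(\theta-\pi j/k)\big)_{j=0}^{k-1}\Big).$$

By (2.1), the functionals in the moment cone that vanish at $z$ form a cone with one generator for each maximizer. Their rules use only these generators. A convex cone cannot be covered by finitely many subspaces of smaller dimension. Therefore $N(\mathcal K_q^m,2)$ is at least the dimension of this cone.

Since $F$ has period $\pi/k$, its maximizers in $[-\pi/2,\pi/2]$ include points $\theta_i=\theta_0+\pi i/k$ for $i=0,\dots,k-1$. Restricting the generators to constant test functions gives

$$N(\mathcal K_q^m,2)\ge\operatorname{rank}\big(\psi(\theta_i-\pi j/k)\big)_{i,j=0}^{k-1}.$$

Suppose that this rank is at most $R$ for infinitely many $k$. The two grids become dense in intervals of length $\pi$, and $\psi$ is continuous with $\psi(\theta+\pi)=-\psi(\theta)$. Hence every determinant $\det(\psi(a_i-b_j))$ of order $R+1$ vanishes, for arbitrary real $a_i,b_j$.

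The translates of $\psi$ thus span a finite-dimensional space, which forces $\psi$ to be a trigonometric polynomial. But $\psi$ is analytic at $\pi/2$ only if $q-1$ is an odd integer. This contradiction proves the theorem. □

## 6 Concluding remarks

Finite KKT representations exist for all proper cones under the GSCQ, but their size distinguishes the SOC. For data of degree at most $d\ge2$ on an interval, the worst-case number of indices is $\lfloor d/2\rfloor+1$ for a half-line and $d+1$ for every SOC of dimension at least two. For every other proper cone, up to linear isomorphism, it is at least $\nu(3,d)$.

These results concern the existence of multipliers. They do not bound the working sets that the exchange methods of [1, 2] generate. It remains open to classify the cones that attain $\nu(3,d)$, and to find the exact counts for index sets of higher dimension.
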